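# Extreme Points of the Subtour Elimination Polytope with Few 1-Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Subtour Elimination Problem (SEP) is the standard linear programming relaxation of the Symmetric Travelling Salesman Problem. Its extreme points on $n$ vertices can have vertex degrees linear in $n$ and denominators exponential in $n$. Every extreme point also has at least three edges of value 1. We ask how complicated an extreme point can be when it has few such edges.

Let $x$ be a fractional extreme point whose edges of value 1 form $k$ maximal paths. We prove that, regardless of $n$, every tight cut of $x$ contains at most $k+1$ support edges, the support graph has treewidth less than $3k$, and the denominator of $x$ is at most $2^{2k-5}$. For every $k\ge3$, cuts with $k+1$ edges and the denominator $2^{k-2}$ occur. We deduce Pritchard's conjecture that the largest degree in an extreme point is $\lceil n/2\rceil$ (for $n\geq 6$). We also find all extreme points with $k=3$. They are half-integral, arise from the prism by splitting and subdividing edges, and satisfy the 4/3 conjecture.

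## § 1. Introduction

In the *Symmetric Travelling Salesman Problem* (STSP) we seek a cheapest Hamiltonian cycle, or *tour*, in the complete graph $K_n=(V,E)$ with costs $c\ge 0$. For metric costs, let $\alpha$ be the supremum of the ratio between the optimal values of the STSP and of its relaxation, the *Subtour Elimination Problem* (SEP). It is known that $4/3\le\alpha<3/2$ (see [10]), and it is conjectured that $\alpha=4/3$. This conjecture is a main reason for studying the extreme points of the SEP.

Boyd and Pulleyblank [4] proved that every extreme point has at least three *1-edges*, that is, edges of value 1. Boyd and Elliott-Magwood [3] gave operations that build larger extreme points from smaller ones. They also encoded cobases by *laminar basis trees*, and organized an enumeration of extreme points around trees whose leaves are 1-edges. Other work shows that extreme points can be complicated. Denominators linear in $n$ appear in [4], and degrees of order $\sqrt n$ in Cheung [5]. Pritchard [12] constructed extreme points on $2t$ vertices with maximum degree $t$ whose denominator is the $t$-th Fibonacci number.

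Pritchard's points have $t$ disjoint 1-edges. Are these needed? The 1-edges are usually regarded as the simple part of a solution, and we know of no earlier study of what their number says about the fractional part. Since 1-edges can be subdivided freely, we count the maximal paths that they form, which we call *1-paths*. We show that the following hold for every fractional extreme point with $k$ 1-paths.

1. Every tight cut has at most $k+1$ support edges, and the support graph has treewidth at most $3k-1$ (Section 2).
2. The denominator is at most $2^{2k-5}$ (Section 3).
3. If $k=3$, the point is obtained from the prism by splitting and subdividing 1-edges (Section 4).

The cut bound is attained for every $k\ge 3$, and the treewidth bound has the right order. The denominator bound has the right exponent up to a factor of two. In terms of $n$, we obtain the bound $2^{n-5}$ on denominators and the sharp bound $\lceil n/2\rceil$ on degrees. The latter was conjectured in [12, Conjecture 13], where the best known bound was $n-3$.

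Our counting argument descends from the laminar counts in [4], [6], [7] and [11]. Those counts bound the size of the support or produce a 1-edge, whereas we use the count to bound a cut. The denominator bound needs a different argument, which evaluates a basis determinant along the tree. Villa et al. [13] study the 4/3 conjecture for points with $n+t$ support edges and small $t$. Such extreme points have $k\le t$, but bounded $k$ is a much weaker assumption: already $k=3$ allows $2n-3$ support edges.

We now fix notation. For $S\subset V$, let $\delta(S)$ and $\gamma(S)$ be the sets of edges with exactly one end and with both ends in $S$. For an edge set $F$, write $x(F)=\sum_{e\in F}x_e$, and let $\chi^F$ be its incidence vector. For $n\ge3$, the *SEP polytope* $S^n$ is defined by

$$
\begin{array}{lll}
(1.1)& x(\delta(v))=2 &\text{for all } v\in V,\\
(1.2)& x(\delta(S))\ge 2 &\text{for all } \emptyset\ne S\subsetneq V,\\
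(1.3)& x_e\ge0 &\text{for all } e\in E.
\end{array}
$$

A set $S$ and its cut are *tight* if $x(\delta(S))=2$. In particular, singletons are tight. Given (1.1), constraint (1.2) is equivalent to

$$
(1.4)\qquad x(\gamma(S))\le |S|-1,
$$

with equality exactly for tight sets. Thus $x_e\le1$ for every edge.

The *support graph* $G_x=(V,E_x)$ consists of the edges with $x_e>0$. From now on $\delta$, $\gamma$ and degrees refer to $G_x$. An extreme point is *fractional* if it is not a tour. By (1.4), its 1-edges then form vertex-disjoint paths. A fractional extreme point is *reduced* if no two of its 1-edges meet, or equivalently if all its degrees are at least 3. The *denominator* $q(x)$ is the least positive integer $q$ for which $qx$ is integral. Finally, $k(S)$ denotes the number of 1-edges in $\gamma(S)$.

## § 2. Results on tight cuts and the support graph

We use three known results. If $x_{uv}=x_{vw}=1$, then *suppressing* $v$ means replacing these two edges by a 1-edge $uw$. The reverse operation is *subdividing* $uw$.

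**Theorem 2.1** (Benoit and Boyd [1]; see [3, Theorem 2.10]). *Suppressing a vertex and subdividing a 1-edge both take fractional extreme points to fractional extreme points.* □

So every fractional extreme point is a subdivision of a reduced one, with the same denominator and the same number of 1-paths.

Let $zw$ be a 1-edge, and suppose that $z$ has exactly two other support edges $za$ and $zb$. *Splitting $zw$ at $z$* means replacing $z$ by vertices $u,v$ whose support edges have values

$$
x_{uv}=1,\qquad x_{ua}=x_{vw}=x_{za},\qquad x_{vb}=x_{uw}=x_{zb}.
$$

This operation is due to Cunningham (see [4]), and it is a special case of the edge-splitting operation of [3]. *Shrinking* a set means identifying its vertices and adding the values of parallel edges.

**Theorem 2.2** (Boyd and Elliott-Magwood [3, Theorems 2.8 and 2.9]). *Let $x$ be an extreme point of $S^n$, $n\ge4$.*

*(a) Splitting a 1-edge at an end of degree 3 gives an extreme point of $S^{n+1}$.*

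*(b) If a 1-edge $uv$ lies in a triangle of $G_x$, then shrinking $\{u,v\}$ gives an extreme point of $S^{n-1}$.* □

A family of sets is *laminar* if any two members are nested or disjoint. We need the next theorem for every maximal family, as in Jain [8], so we recall its proof.

**Theorem 2.3** (Cornuéjols, Fonlupt and Naddef [6]). *Let $x$ be an extreme point of $S^n$, let $r\in V$, and let $\mathcal L$ be a maximal laminar family of tight subsets of $V-r$. Then the vectors $\chi^{\delta(L)}$, $L\in\mathcal L$, span $\mathbf R^{E_x}$.*

*Proof.* Suppose that a tight set $S\subseteq V-r$ properly intersects some $L\in\mathcal L$. By (1.2), the sets $S\cap L$ and $S\cup L$ are tight, and no support edge joins $S\setminus L$ to $L\setminus S$. Hence
$$\chi^{\delta(S)}=\chi^{\delta(S\cap L)}+\chi^{\delta(S\cup L)}-\chi^{\delta(L)}.$$
Both new sets properly intersect fewer members of $\mathcal L$ than $S$ does. By induction and maximality, the cuts of $\mathcal L$ span all tight cuts. These span $\mathbf R^{E_x}$ because $x$ is extreme. □

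A *tight tree* for $x$ is a tree $T$ with leaf set $V$ and no node of degree 2, such that deleting any edge of $T$ divides the leaves into two tight sets. We call the edges of $T$ *links*, and these tight sets *branches*. Each link determines a cut of $G_x$. The tree is *full* if the incidence vectors of these cuts span $\mathbf R^{E_x}$, and then it has at least $|E_x|$ links. Apart from allowing dependent cuts, a full tight tree is a laminar basis tree of [3] with each label drawn as a leaf.

The inclusion tree of the family $\mathcal L$ in Theorem 2.3, with a leaf $r$ attached to its root $V-r$, is a full tight tree. Hence every tight set is a branch of some full tight tree.

Let $P$ be a branch with $|P|\ge2$, and consider the end of its link on the side of $P$. The other links at this node cut off branches that partition $P$. These are the *children* of $P$. We write

- $\nu(P)$ for the number of children;
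- $O(P)$ for the set of support edges joining different children;
- $\beta(P)$ for the number of 1-edges in $O(P)$;
- $\varepsilon(P)$ for $|O(P)|-\nu(P)$.

Let $G_P$ be the multigraph whose vertices are the children and whose edge set is $O(P)$. For any branch $P$, let $\ell(P)$ be the number of links on the side of $P$, excluding the link that cuts it off.

**Lemma 2.4.** *If $P$ is a branch with $|P|\ge2$, then $G_P$ is connected and each of its bridges is a 1-edge. Consequently $\varepsilon(P)\ge-1$ and $\varepsilon(P)+\beta(P)\ge0$. Every branch $P$ satisfies*
$$
(2.1)\qquad |\gamma(P)|\ge \ell(P)-k(P).
$$

*Proof.* Divide $P$ into nonempty sets $U$ and $U'$. By (1.4), the edges between them have total value at least
$$(|P|-1)-(|U|-1)-(|U'|-1)=1.$$
This proves the first statement. So $\varepsilon(P)\ge-1$, and equality forces $G_P$ to be a tree of 1-edges. It follows that $|O(P)|\ge\nu(P)-\beta(P)$. Summing this inequality over $P$ and its non-singleton descendants gives (2.1). For a singleton, both sides of (2.1) are zero. □

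**Theorem 2.5.** *If $S$ is a tight set of an extreme point $x$ of $S^n$, then*
$$|\delta(S)|\le k(S)+k(V\setminus S)+1.$$

*Proof.* Take a full tight tree in which $S$ is a branch. Counting its links gives
$$|\delta(S)|+|\gamma(S)|+|\gamma(V\setminus S)|=|E_x|\le 1+\ell(S)+\ell(V\setminus S).$$
Now apply (2.1) to $S$ and to $V\setminus S$. □

The first assertion of the following corollary is the theorem of Boyd and Pulleyblank, applied to a reduced point.

**Corollary 2.6.** *Let $x$ be a fractional extreme point with $k$ 1-paths. Then $k\ge3$, and every tight cut has at most $k+1$ support edges.*

*Proof.* Suppose first that $x$ is reduced. Theorem 2.5 gives the cut bound. Since all degrees are at least 3, it also shows that a 1-edge exists. For an end $r$ of this edge, it gives $3\le\deg r\le k(V-r)+1=k$.

In general, let $S$ be tight and let $v$ have degree 2. If both edges at $v$ lie in $\delta(S)$, they form the whole cut. Otherwise, suppressing $v$ gives a tight cut with the same number of edges, and we use induction. □

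**Corollary 2.7.** *For $n\ge6$, the largest degree in the support graph of an extreme point of $S^n$ is exactly $\lceil n/2\rceil$.*

*Proof.* Tours satisfy the upper bound, and suppression does not change the remaining degrees. So we may assume that the point is reduced. Its 1-edges form a matching, and every vertex $r$ satisfies
$$\deg r\le k(V-r)+1\le\lfloor (n-1)/2\rfloor+1=\lceil n/2\rceil .$$

For $t\ge3$, Pritchard's extreme point on $2t$ vertices [12, Section 4] has a 1-edge whose ends have degrees $t$ and 3. Splitting it at the end of degree 3 gives a vertex of degree $t+1$ in an extreme point on $2t+1$ vertices. □

We next apply the same count to a node of the tree instead of a link.

**Theorem 2.8.** *If $x$ is a fractional extreme point with $k$ 1-paths, then $G_x$ has treewidth at most $3k-1$.*

*Proof.* Subdivision does not increase treewidth, so assume that $x$ is reduced. Let $T$ be a full tight tree. An inner node of degree $D$ divides $V$ into branches $S_1,\dots,S_D$. Suppose that $m$ support edges join different branches $S_i$, and that $b$ of them are 1-edges. By (2.1),
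$$m+\sum_i\ell(S_i)-(k-b)\le |E_x|\le D+\sum_i\ell(S_i),$$
so $m\le D+k-b$.

Each cut $\delta(S_i)$ has at least three edges unless it consists of two 1-edges. The latter happens for at most $b$ indices, so $2m\ge3D-b$. Combining the two inequalities gives $m\le3k-2b\le 3k$.

For each support edge $uv$, choose one end and place it in the bag of every node on the path of $T$ from $u$ to $v$. Also place each vertex in the bag of its own leaf. The bags containing a given vertex then form a subtree. Both ends of an edge lie in the leaf bag of its unchosen end. So this is a tree decomposition. Its inner bags have size at most $3k$, and its leaf bags have size at most $k+2\le 3k$. □

The treewidth can be linear in $k$. Take a bridgeless cubic graph on $N$ vertices, replace each vertex by a triangle of edges of value $1/2$, and give the original edges value 1. This is an extreme point of the kind studied by Boyd and Carr [2], and it has $k=3N/2$. Its support has the cubic graph as a minor, so a cubic expander gives treewidth $\Omega(k)$.

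## § 3. Results on the denominator

Small cuts do not by themselves bound a determinant, which might grow along a long chain of cuts or at many branchings of the tree. We show that all such growth can be charged to 1-edges. The following lemma eliminates the edges belonging to one node of the tree.

**Lemma 3.1.** *Let $N$ be a nonsingular matrix, and let $O$ and $Y$ be disjoint nonempty sets of its columns. Suppose that $N$ has rows $\chi^O,\chi^{A_1},\dots,\chi^{A_p}$ with $A_i\subseteq O\cup Y$, and that all its other rows vanish on $O$. Suppose that each element of $O$ lies in exactly two of the $A_i$, and each element of $Y$ in exactly one.*

*Let $H$ be the multigraph on $A_1,\dots,A_p$ in which each element of $O$ joins the two sets containing it. Let $\kappa$ be the number of components of $H$ that contain an edge.*

*Then $Y$ has a partition with the following property. Deleting the columns $O$, and replacing the $p+1$ given rows by the incidence vectors of the classes, yields a square matrix $N'$ with*
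$$|\det N|\le2^{\kappa-1}|\det N'|.$$

*Proof.* Replace the row $\chi^O$ by $\sum_i\chi^{A_i}-2\chi^O=\chi^Y$. This doubles the absolute value of the determinant. The columns $O$ now consist of the vertex-edge incidence matrix of $H$ and zeros. They are independent, so each component of $H$ is a tree or has exactly one cycle, which is odd.

A component with an odd cycle gives a square block of determinant $\pm2$, and its columns vanish outside this block. Delete its rows and columns. This halves the absolute value of the determinant.

For a tree component with at least one edge, replace one of its rows by the sum of the rows in one colour class minus the sum of the rows in the other. The new row is $\chi^B-\chi^W$, where $B$ and $W$ are the subsets of $Y$ covered by the two colour classes. The other rows of the component, together with its columns, form a square block of determinant $\pm1$. These columns vanish outside the block, so we may delete the rows and columns of the block.

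Now expand the determinant linearly in each row $\chi^B-\chi^W$, and keep a term of largest absolute value. This loses at most a factor 2 for each such row. The resulting matrix $N''$ therefore satisfies
$$2|\det N|\le2^\kappa|\det N''|.$$

In $N''$, what remains of the $p+1$ rows is $\chi^Y$ together with incidence vectors of pairwise disjoint subsets of $Y$. These include the rows of the isolated vertices of $H$. Subtract all these vectors from $\chi^Y$ to obtain $N'$. No row is zero, since the determinant is nonzero. So these rows describe a partition of $Y$. □

**Theorem 3.2.** *Let $x$ be a reduced fractional extreme point of $S^n$. Then every vertex $r$ satisfies*
$$q(x)\le 2^{\,2k(V-r)-\deg r}.$$

*Proof.* We proceed in four steps.

**Step 1: a square system.** If $G_x$ is not bipartite, let $F=E_x$. Otherwise let $F=E_x\cup\{rw\}$, where $w$ is another vertex in the colour class of $r$. Write $\delta_F$ for cuts in $(V,F)$. This graph is connected and not bipartite, so the $n$ vectors $\chi^{\delta_F(v)}$ are independent.

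The cuts of a full tight tree, taken in $(V,F)$, span $\mathbf R^F$. In the bipartite case this holds because the difference between the sums of the vertex cuts over the two colour classes is $\pm2\chi^{\{rw\}}$. Extend the $n$ vertex cuts to a basis using cuts of the tree, and contract the unused links. We obtain a tight tree with exactly $|F|$ links.

Let $\mathcal P$ consist of $V-r$ and its non-singleton descendants in this tree. Counting links and counting edges give
$$1+\sum_{P\in\mathcal P}\nu(P)=|F|=|\delta_F(r)|+\sum_{P\in\mathcal P}|O(P)|.$$
Hence
$$
(3.1)\qquad \sum_{P\in\mathcal P}\varepsilon(P)=1-|\delta_F(r)|\le1-\deg r.
$$

Let $M$ be the matrix with columns $F$ and with rows $\chi^{\delta_F(v)}$ for $v\ne r$ and $\chi^{O(P)}$ for $P\in\mathcal P$. It has one row for each link, so it is square. Its rows span the cuts of the tree, because
$$\chi^{\delta_F(P)}=\sum_{v\in P}\chi^{\delta_F(v)}-2\sum_{Q\in\mathcal P,\ Q\subseteq P}\chi^{O(Q)}.$$
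Thus $M$ is nonsingular. By (1.4) we have $x(O(P))=\nu(P)-1$, so $Mx$ is integral. Cramer's rule gives $q(x)\le|\det M|$.

**Step 2: elimination.** We process the members of $\mathcal P$, taking children before parents. Call a branch *current* if it is maximal among the processed branches and the singletons in $V-r$. We maintain a nonsingular matrix whose columns are the edges of $F$ not lying inside a current branch. Its rows are

- $\chi^{O(Q)}$ for each unprocessed $Q\in\mathcal P$, and
- for each current branch $C$, the incidence vectors of the classes of a partition $\Pi(C)$ of $\delta_F(C)$.

Initially the matrix is $M$, and each partition has one class.

To process $P$, apply Lemma 3.1 with $O=O(P)$ and $Y=\delta_F(P)$, taking as the sets $A_i$ all classes of all children of $P$. An edge of $O$ lies in the cuts of exactly two children, and an edge of $Y$ lies in the cut of exactly one. The other rows vanish on $O$. So the lemma applies and provides $\Pi(P)$. Let $H_P$ and $\kappa(P)$ be the multigraph and the number appearing in this application. Since the matrix stays square,
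$$
(3.2)\qquad |\Pi(P)|=1-|O(P)|+\sum_{C\text{ child of }P}|\Pi(C)|.
$$

The final matrix is square, and its rows describe a partition of its columns $\delta_F(r)$. It is therefore a permutation matrix, and
$$
(3.3)\qquad \log_2|\det M|\le\sum_{P\in\mathcal P}(\kappa(P)-1).
$$

**Step 3: the cost of one node.** Call a branch $P\subseteq V-r$ *plain* if $k(P)=0$. We claim that $|\Pi(P)|=1$ for every plain branch. This holds for singletons. If $P\in\mathcal P$ is plain, then so are its children, and induction with (3.2) gives $|\Pi(P)|=1-\varepsilon(P)$. The left side is positive, while $\varepsilon(P)\ge0$ by Lemma 2.4. This proves the claim and shows that $\varepsilon(P)=0$. Moreover, $H_P=G_P$ is connected, so $\kappa(P)=1$.

Now suppose that $P$ is not plain, and let $\mu(P)$ be the number of its children that are not plain. We show that
$$
(3.4)\qquad \kappa(P)\le\mu(P)+\varepsilon(P)+2\beta(P).
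$$

If $\mu(P)=0$, then again $H_P=G_P$ and $\kappa(P)=1$. In this case $\beta(P)\ge1$ and $\varepsilon(P)\ge-1$, so (3.4) holds.

If $\mu(P)\ge1$, divide $O(P)$ into groups as follows. An edge between two non-plain children is a group by itself. For each component $K$ of the subgraph of $G_P$ induced by the plain children, the edges with an end in $K$ form a group. A plain child is a single vertex of $H_P$, so each group lies within one component of $H_P$. Thus $\kappa(P)$ is at most the number $g$ of groups.

Suppose that $K$ consists of $j$ children. Its group has at least $j-1$ edges inside $K$ and at least one edge leaving $K$. If only one edge leaves, it is a bridge of $G_P$ and hence a 1-edge. So the group has at least $j+1$ edges when 1-edges are counted twice. The same is true, with $j=0$, for an edge between non-plain children. Summing over the groups gives
$$|O(P)|+\beta(P)\ge\nu(P)-\mu(P)+g,$$
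which implies (3.4).

**Step 4: summation.** By Corollary 2.6, the branch $V-r$ is not plain. Every other non-plain member of $\mathcal P$ is a child of exactly one non-plain member. Hence the sum of $\mu(P)-1$ over the non-plain members is $-1$. For plain members, $\kappa(P)-1$, $\varepsilon(P)$ and $\beta(P)$ are all zero. By (3.3), (3.4) and (3.1),
$$\log_2|\det M|\le-1+\sum_{P\in\mathcal P}\varepsilon(P)+2\sum_{P\in\mathcal P}\beta(P)\le2k(V-r)-\deg r.\qquad\square$$

**Corollary 3.3.** *A fractional extreme point $x$ of $S^n$ with $k$ 1-paths satisfies $q(x)\le2^{2k-5}\le2^{n-5}$.*

*Proof.* Pass to the reduced point, and let $r$ be an end of a 1-edge. Then $k(V-r)=k-1$ and $\deg r\ge3$, so Theorem 3.2 gives the first inequality. The second holds because the 1-paths are vertex-disjoint. □

In Pritchard's family the denominator grows like $1.618^k$. In the next family it doubles with each 1-edge.

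**Proposition 3.4.** *For every $k\ge3$ there is a reduced fractional extreme point of $S^{3k-3}$ with $k$ 1-edges, denominator $2^{k-2}$, and a tight cut of $k+1$ support edges. It satisfies Theorem 3.2 with equality at some vertex.*

*Proof.* Put $m=k-2$ and $a_i=2^{i-m-1}$ for $1\le i\le m$. Take vertices $s$, $u_1,\dots,u_{m+1}$, $v_1,\dots,v_m$ and $w_1,\dots,w_{m+1}$. Set
$$x_{sw_1}=x_{u_{m+1}w_{m+1}}=1,\qquad x_{su_1}=a_1,$$
and for $1\le i\le m$ set
$$x_{u_iv_i}=1,\qquad x_{v_iu_{i+1}}=x_{w_iu_{i+1}}=x_{sw_{i+1}}=a_i,\qquad x_{w_iv_i}=x_{u_iw_{i+1}}=1-a_i.$$
All other values are zero. The equations (1.1) follow from $a_{i+1}=2a_i$, $a_m=1/2$ and $a_1+\sum_i a_i=1$.

Build $P_{m+1}=V-u_{m+1}$ from singletons by the unions
$$P_1=\{s\}\cup\{w_1\},\qquad C_i=\{u_i\}\cup\{v_i\},\qquad Q_i=P_i\cup C_i,\qquad P_{i+1}=Q_i\cup\{w_{i+1}\}.$$
In each union, the edges between the two parts have total value 1. A nonempty set $U\subseteq P_{m+1}$ meets both parts of exactly $|U|-1$ unions, and each edge inside $U$ joins the parts of one of these. Therefore $x(\gamma(U))\le|U|-1$, with equality for the sets just built. Every cut has a side avoiding $u_{m+1}$, so $x\in S^{3k-3}$.

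Let $y\in S^{3k-3}$ vanish outside $E_x$, and suppose that these sets are tight for $y$. Then the edges between the parts of each union have total $y$-value 1. In particular $y_{sw_1}=y_{u_iv_i}=1$. Put $b_i=y_{v_iu_{i+1}}$. The equations for $v_i$, $w_i$, $C_i$ and $P_{i+1}$ give, in turn,
$$y_{w_iv_i}=1-b_i,\qquad y_{w_iu_{i+1}}=b_i,\qquad y_{u_iw_{i+1}}=1-b_i,\qquad y_{sw_{i+1}}=b_i.$$
The equations for $u_1$ and $w_{m+1}$ give $y_{su_1}=b_1$ and $y_{u_{m+1}w_{m+1}}=1$. Those for $u_2,\dots,u_{m+1}$ give $b_{i+1}=2b_i$ for $i<m$, and $2b_m=1$. Hence $y=x$, and $x$ is extreme.

Its denominator is $2^m$, and $\delta(P_1)$ has $m+3=k+1$ edges. Finally, $\deg s=k$ and $k(V-s)=k-1$, so Theorem 3.2 holds with equality at $s$. □

## § 4. An application: Finding all extreme points with three 1-paths

The *prism* is the extreme point of $S^6$ consisting of two triangles $u_1u_2u_3$ and $v_1v_2v_3$ of *half-edges* (edges of value $1/2$) and the three 1-edges $u_iv_i$. We show that it generates every extreme point for which the bound $k\ge3$ is attained.

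**Theorem 4.1.** *The fractional extreme points with exactly three 1-paths are precisely the points obtained from the prism by a sequence of splittings of 1-edges followed by a sequence of subdivisions of 1-edges. Either sequence may be empty.*

*Proof.* Splitting a 1-edge of a half-integral extreme point with exactly three 1-edges, pairwise disjoint, gives another such point by Theorem 2.2(a). With Theorem 2.1, this proves one direction.

For the converse we may assume that $x$ is reduced, so $n\ge6$, and we use induction on $n$. By Corollary 3.3, $x$ is half-integral. Since $x(E)=n$, its support has $2n-3$ edges. A tight tree has at most $2n-3$ links, with equality only if all its inner nodes have degree 3. So a full tight tree $T$ has $n-2\ge4$ inner nodes, all of degree 3.

Let $T^\circ$ be the subtree formed by the inner nodes. Each leaf of $T^\circ$ is adjacent in $T$ to two vertices of $V$. They form a tight set and so are joined by a 1-edge. Thus $T^\circ$ has at most three leaves, and it is a path or a subdivision of $K_{1,3}$.

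Suppose that no leaf of $T^\circ$ has a neighbour of degree 2 in $T^\circ$. Then $T^\circ=K_{1,3}$ and $n=6$. The cuts of $T$ are those of the six vertices and of the three pairs joined by 1-edges. The half-edges form a hexagon or two triangles. Alternating signs around a hexagon would give a nonzero vector orthogonal to all cuts of $T$, which is impossible since $T$ is full. So $x$ is the prism.

Otherwise $T$ has branches $\{u,v\}$ and $\{u,v,w\}$. Then $x_{uv}=1$ and $x_{uw}+x_{vw}=1$. As $x$ is reduced, $uw$ and $vw$ are half-edges. Each of $u$ and $v$ has one further half-edge, say $ua$ and $vb$.

We have $a\ne b$. Otherwise, consider the vector equal to $+1$ on $uw,va$ and to $-1$ on $vw,ua$. It is orthogonal to $\chi^{\delta(u)}$, to $\chi^{\delta(v)}$, and to every cut that does not separate $u$ from $v$. It is thus orthogonal to all cuts of $T$, a contradiction.

Shrink $\{u,v\}$ to a vertex $z$. By Theorem 2.2(b), the result $x'$ is extreme. It is fractional and has exactly three 1-edges, one of which is $zw$. By Corollary 2.6 these are pairwise disjoint, so $x'$ is reduced. Splitting $zw$ at $z$ recovers $x$, and induction completes the proof. □

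By this classification, the points with three 1-paths are half-integral cycle cut points in the sense of Jin, Klein and Williamson [9], so their 4/3 theorem applies. The classification also gives a short direct proof.

**Corollary 4.2.** *If $x$ is a fractional extreme point with three 1-paths, then $4x$ is the sum of three connected spanning multigraphs with even degrees. Hence, for any metric costs $c$, some tour costs at most $\frac43cx$.*

*Proof.* For reduced $x$ we construct such multigraphs $W_1,W_2,W_3$ with two further properties.

- Each half-edge occurs once in two of them and is absent from the third.
- For each 1-edge $e$, one of them contains $e$ twice and all four half-edges meeting $e$. The other two contain $e$ once and exactly one half-edge at each end of $e$.

For the prism, let $W_i$ consist of two copies of $u_iv_i$, the four half-edges meeting it, and one copy of each other 1-edge.

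Suppose that $zw$ is split at $z$, and rename $za,zb$ as $ua,vb$. In the multigraph containing $zw$ twice, replace these copies by $uw$, $vw$ and two copies of $uv$. Of the other two multigraphs, one contains $ua$ and the other contains $vb$. Replace $zw$ by $uv,vw$ in the first and by $uv,uw$ in the second. Connectivity, parity and both further properties are preserved.

When a 1-edge is subdivided, subdivide all its copies. Every $W_i$ contains that edge, so it remains spanning. Finally, shortcut an Euler circuit of the cheapest $W_i$. □

The constant is best possible, since the standard examples showing $\alpha\ge4/3$ have subdivided prisms as optimal SEP solutions. For larger $k$ we do not prove a 4/3 bound. However, Theorem 2.8 lets us round with ratio $\alpha$, whatever the value of $\alpha$ is.

**Corollary 4.3.** *Given rational metric costs $c$ and a fractional extreme point $x$ with $k$ 1-paths, a tour of cost at most $\alpha\,cx$ can be found in time $k^{O(k)}$ times a polynomial in the input size.*

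*Proof.* Let $c'$ be the shortest path metric of $G_x$ with lengths $c$. Then $c'x=cx$, so some tour has $c'$-cost at most $\alpha\,cx$. Hence some connected spanning multigraph on $E_x$, with even degrees and multiplicities at most 2, has cost at most $\alpha\,cx$.

Tight cuts are minimum cuts and can be listed in polynomial time. The decomposition of Theorem 2.8 can therefore be built in polynomial time. A cheapest multigraph of the above kind is then found by the usual dynamic program, whose $k^{O(k)}$ states at a bag record the degree parities and the partition into connected pieces. Shortcutting gives the tour. □

Our results show that, for each fixed $k$, all reduced extreme points with $k$ 1-edges are glued along tight cuts from a finite list of pieces. Indeed, shrinking the branches at an inner node of a full tight tree leaves at most $3k$ edges, whose values have a common denominator at most $2^{2k-5}$. Two questions remain open. We have not determined the largest denominator for $k\ge4$, which lies between $2^{k-2}$ and $2^{2k-5}$. We also do not know whether the finite list of pieces can be used to verify the 4/3 conjecture for $k=4$ and all $n$.
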